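# The convexity hypothesis for mixed variational inequalities in Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existence theorems for mixed variational inequalities in a Hadamard manifold $E$ have been proved under the hypothesis that $y\mapsto\langle\sigma(x),\exp_x^{-1}y\rangle+\varphi(y)$ is convex for every $x$. We ask when a vector field $\sigma$ admits such a function $\varphi$. If $\sigma$ is continuous and its outward radial component tends to $+\infty$, this happens only in Euclidean space. Now let $E$ cover a closed manifold. If the fundamental group is Gromov hyperbolic, then every bounded continuous $\sigma$ admits some $\varphi$ if and only if the geodesic flow is Anosov. For any fundamental group, if every bounded continuous $\sigma$ admits a differentiable $\varphi$, then every parallel Jacobi field perpendicular to a geodesic is tangent to a flat plane. We prove the converse in a class that includes all dimensions up to three. In symmetric Hadamard manifolds of any rank, we show that the best uniform bound for the second derivative of $\exp_x^{-1}$ is $\sqrt{-K_{\min}}$.

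**MSC:** 53C20; 53C24; 49J40; 37D40

**Keywords:** Hadamard manifold; mixed variational inequality; inverse exponential mapping; parallel Jacobi field; Anosov flow

## 1 Introduction

Let $E$ be a Hadamard manifold, $\sigma$ a vector field on $E$, and $\varphi:E\to\mathbb R$ a function. The mixed variational inequality problem (for short, MVIP) asks for a point $\hat x\in E$ with

$$\langle\sigma(\hat x),\exp_{\hat x}^{-1}y\rangle+\varphi(y)-\varphi(\hat x)\ge0,\qquad\forall y\in E.$$

Németh [1] studied the case $\varphi=0$. Colao et al. [2] treated convex $\varphi$, using the assertion that $y\mapsto\langle u,\exp_x^{-1}y\rangle$ is affine. Kristály et al. [3] showed that this assertion characterizes Euclidean space, and Wang et al. [4] showed that the function need not even be quasiconvex. To avoid the difficulty, Lu and Wang [5, Section 4] assumed only that

$$y\mapsto\langle\sigma(x),\exp_x^{-1}y\rangle+\varphi(y)\quad\text{is convex for every }x\in E.\tag{1.1}$$

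They gave no curved example. This raises a question that appears not to have been considered: *in which Hadamard manifolds, and for which vector fields, can (1.1) be achieved by a choice of $\varphi$?*

Since one function must serve all base points, the question concerns second derivatives of $\exp_x^{-1}$ arbitrarily far from $x$. Several related estimates are known. Lezcano-Casado [6] gave radius-dependent second-order bounds for the exponential mapping. Hu and Simchi-Levi [7] controlled local changes of normal coordinates in locally symmetric spaces. Hirai et al. [8] bounded the third derivative of $d^2(x,\cdot)$ in symmetric Hadamard manifolds, with $x$ fixed. We need a bound for a mixed third derivative of $d^2$ that does not depend on the distance.

It turns out that such a bound is governed by parallel Jacobi fields. Eberlein [9] proved that the absence of perpendicular ones characterizes Anosov geodesic flows on closed manifolds of nonpositive curvature. On such manifolds, Ballmann et al. [10] showed that parallel Jacobi fields along geodesics of minimal rank are tangent to flats. Condition (1.1) leads to the same requirement along *all* geodesics.

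Section 2 contains definitions and auxiliary results. In Section 3, we show that (1.1) forces flatness when $\sigma$ is continuous and coercive. In Section 4, we obtain the sharp estimate in symmetric spaces. Section 5 contains the main results, which concern bounded fields when the isometry group is cocompact. For manifolds without flat planes, we determine exactly when all bounded continuous fields satisfy (1.1) for some $\varphi$. For differentiable $\varphi$, we do the same in a larger class, which includes all dimensions up to three. Section 6 records what remains open.

## 2 Preliminaries

Throughout, $E$ is a smooth finite-dimensional Hadamard manifold. A function is convex if its restriction to each geodesic is convex in the usual sense. Geodesics are complete and have unit speed unless the context indicates otherwise.

We use the following standard facts (see [11, 12]). Real-valued convex functions on $E$ are continuous. The mapping $\exp_x^{-1}$ is $1$-Lipschitz. The distance between two geodesics, the distance to a closed convex set, and the norm of a Jacobi field are convex. A Jacobi field that is bounded on $\mathbb R$ is parallel.

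For $u\in T_xE$, put

$$\ell_u(y)=\langle u,\exp_x^{-1}y\rangle .$$

This function is $\|u\|$-Lipschitz and is affine along each geodesic through $x$. Let $H_{x,y}$ be the Hessian operator of $\frac12d^2(x,\cdot)$ at $y$. Then $H_{x,y}\ge I$, and $H_{x,y}\le(1+\kappa d(x,y))I$ if the curvature is at least $-\kappa^2$. For a curve $x(s)$ with $x'(0)=u$, we have

$$\frac{d}{ds}\Big|_{s=0}\frac12d^2(x(s),y)=-\ell_u(y).\tag{2.1}$$

Writing $\dot H=\frac{d}{ds}|_{s=0}H_{x(s),y}$, we obtain

$$\langle\dot Hw,w\rangle=-\operatorname{Hess}\ell_u(w,w),\qquad w\in T_yE.\tag{2.2}$$

**Definition 2.1** We call $\sigma$ and $\varphi$ *compatible* if (1.1) holds. We also set

$$\Lambda(E)=\sup\{|\operatorname{Hess}\ell_u(w,w)|:u,w\in TE,\ \|u\|=\|w\|=1\}.$$

**Lemma 2.1** *The following statements hold:*

(i) *a function compatible with some vector field is convex;*

(ii) *if $\Lambda(E)<\infty$, $\|\sigma\|\le m$ and $o\in E$, then $\sigma$ is compatible with $\frac12m\Lambda(E)d^2(o,\cdot)$;*

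(iii) *$\Lambda(E_1\times E_2)=\max\{\Lambda(E_1),\Lambda(E_2)\}$.*

*Proof* For (i), restrict (1.1) to a geodesic and take $x$ on that geodesic. Statement (ii) follows from $H_{o,y}\ge I$. For (iii), use $\ell_{(u_1,u_2)}(y_1,y_2)=\ell_{u_1}(y_1)+\ell_{u_2}(y_2)$. □

**Definition 2.2** The manifold $E$ is *cocompact* if some compact set meets every orbit of its isometry group. A *flat* is a complete totally geodesic submanifold isometric to $\mathbb R^k$ with $k\ge2$; it is a *flat plane* if $k=2$. A *curved product* is a complete totally geodesic submanifold isometric to $N\times\mathbb R$ with $N$ not flat.

**Definition 2.3** The manifold $E$ has *property* (P) if, whenever $W$ is a nonzero parallel Jacobi field perpendicular to a geodesic $\gamma$, some flat plane contains $\gamma$ and is tangent to $W$.

Two geodesics are parallel if their Hausdorff distance is finite. Let $P(\gamma)$ be the union of the geodesics parallel to $\gamma$. Let $V(\gamma)\subseteq T_{\gamma(0)}E$ be the space of initial values of parallel Jacobi fields along $\gamma$.

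**Lemma 2.2** ([3]) *If, for some $o\in E$, all functions $\ell_u$ with $u\in T_oE$ are affine, then $E$ is Euclidean.*

**Lemma 2.3** ([11, II.2.12–II.2.14]) *Two distinct parallel geodesics bound a convex flat strip. The set $P(\gamma)$ is closed and convex, and is isometric to a product $N\times\mathbb R$ whose $\mathbb R$-fibers are the parallels of $\gamma$. A geodesic that stays at bounded distance from a complete totally geodesic submanifold is parallel to a geodesic of that submanifold.*

**Lemma 2.4** ([13, Theorem 1.6 and Lemma 1.7]) *A nonempty closed convex set $C\subseteq E$ is a topological manifold with possibly empty boundary, and its interior is a smooth totally geodesic submanifold. If $q$ is a boundary point nearest to an interior point $q_0$, then $\langle\exp_q^{-1}q_0,\exp_q^{-1}p\rangle\ge0$ for all $p\in C$.*

**Lemma 2.5** *Let $\gamma$ be a geodesic. Then $\exp_{\gamma(0)}^{-1}P(\gamma)\subseteq V(\gamma)$. If $W$ is a unit parallel Jacobi field perpendicular to $\gamma$, then, for all $a,t\in\mathbb R$,*

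$$d\ell_{W(a)}(W(t))=1,\qquad \ell_{W(a)}=\ell_{W(0)}\ \text{ on }P(\gamma).$$

*Proof* Let $p\in P(\gamma)$. In the flat strip determined by $p$ and $\gamma$ (degenerate if $p$ lies on $\gamma$), the field $\exp_{\gamma(t)}^{-1}p+t\gamma'(t)$ is a parallel Jacobi field. This proves the inclusion and the second identity. Since $(t-a)W(t)$ is a Jacobi field, the differential of $\exp_{\gamma(a)}$ at $(t-a)\gamma'(a)$ sends $W(a)$ to $W(t)$. This proves the first identity. □

Our sign convention is that $\langle R(X,Y)Y,X\rangle\le0$. For Jacobi fields $A,J$ along a geodesic with velocity $T$, define

$$Q(A,J)=2\langle R(J,T)A,A'\rangle-\langle(\nabla_JR)(A,T)T,A\rangle-2\langle R(A,J')T,A\rangle .$$

**Lemma 2.6** *Let $c:[0,D]\to E$ be the geodesic from $y$ to $x$, and let $u\in T_xE$, $w\in T_yE$. Let $A,J$ be the Jacobi fields with $A(0)=w$, $A(D)=0$, $J(0)=0$, $J(D)=u$. Then*

$$\langle\dot Hw,w\rangle=D\int_0^DQ(A,J)\,dt.\tag{2.3}$$

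*Moreover, along a geodesic of any speed in a flat $F$, we have $Q(A,J)=0$ for all Jacobi fields $A,J$ with $A$ tangent to $F$.*

*Proof* Let $c_s:[0,D]\to E$ be the constant-speed geodesic from $y$ to $x(s)$. Its variation field at $s=0$ is $J$. The second variation formula and the index lemma give

$$\langle H_{x(s),y}w,w\rangle=D\min_X\int_0^D\big(\|X'\|^2-\langle R(X,T)T,X\rangle\big)\,dt,$$

where $X$ runs over the fields along $c_s$ with $X(0)=w$ and $X(D)=0$. At $s=0$ the minimizer is $A$. Since $A$ is a critical point, we may compute the derivative in $s$ with any smooth extension of $A$ that satisfies the boundary conditions. Take the extension with $\nabla_sX=0$. Then $\nabla_sX'=R(J,T)A$ and $\nabla_sT=J'$ at $s=0$, which gives (2.3).

For the last assertion, the Gauss and Codazzi equations give $R(A,A')T=0$, so the first term of $Q$ vanishes. The other two terms together are the derivative of $-\langle R(X,T)T,X\rangle$ along a variation with field $J$. This function is nonnegative and vanishes at $s=0$, so its derivative is zero. □

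## 3 Coercive vector fields

In this section, we show that compatibility limits the outward speed of $\sigma$. Fix $o\in E$ and put $r=d(o,\cdot)$. The Busemann function of a ray $\rho$ from $o$ is $b(y)=\lim_{t\to\infty}(d(\rho(t),y)-t)$. It is convex and differentiable, with $b(o)=0$ and $\operatorname{grad}b(o)=-\rho'(0)$.

**Theorem 3.1** *Let $\sigma$ be a continuous vector field compatible with $\varphi$. Suppose that $\langle\sigma,\operatorname{grad}r\rangle\ge\alpha>0$ on $\{r\ge r_0\}$ for some $r_0>0$. Then $\varphi-\alpha b$ is convex for every Busemann function $b$.*

*Proof* Let $t>r_0$. By Peano's theorem, there is an integral curve of $-\sigma$ starting at $\rho(t)$. As long as $r\ge r_0$, the function $r$ decreases along it at rate at least $\alpha$. Hence the curve stays in a compact set and can be continued until $r=r_0$. Reversing it, we obtain $x:[0,S]\to E$ with

$$x'=\sigma(x),\qquad r(x(0))=r_0,\qquad x(S)=\rho(t),\qquad S\le t/\alpha .$$

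By (2.1),

$$S\varphi+\tfrac12d^2(x(0),\cdot)-\tfrac12d^2(\rho(t),\cdot)=\int_0^S\big(\varphi+\ell_{\sigma(x(s))}\big)\,ds,$$

and the right-hand side is convex. Since $\varphi$ is convex, the left-hand side remains convex when $S$ is replaced by $t/\alpha$. Therefore

$$\frac{\varphi}{\alpha}+\frac{d^2(x(0),\cdot)}{2t}-\frac{d^2(\rho(t),\cdot)-t^2}{2t}$$

is convex. As $t\to\infty$, it converges pointwise to $\varphi/\alpha-b$. □

**Corollary 3.1** *Let $\sigma$ be a continuous vector field with $\langle\sigma,\operatorname{grad}r\rangle\to+\infty$ as $r\to\infty$. Then $\sigma$ is compatible with some function if and only if $E$ is Euclidean.*

*Proof* In Euclidean space, take $\varphi=0$. Conversely, Theorem 3.1 shows that $\varphi/\alpha-b$ is convex for every $\alpha>0$. Thus $-b$ is convex, and $b$ is affine. It follows that $b=-\ell_{\rho'(0)}$ for every ray $\rho$ from $o$, so Lemma 2.2 applies. □

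**Remark 3.1** Corollary 3.1 goes beyond Lemma 2.2 in two respects: (a) it uses one vector at each base point; (b) it requires only convexity, after the addition of an arbitrary common function.

**Remark 3.2** Condition $(\mathrm i)_2$ of [5, Corollary 4.2] requires, with $o=y_0$, that

$$\lim_{r(x)\to\infty}\frac{\ell_{\sigma(o)}(x)+\ell_{\sigma(x)}(o)}{r(x)}<-\|\sigma(o)\|-\|u\|$$

for *every* $u\in T_oE$. Since $\ell_{\sigma(x)}(o)=-r\langle\sigma,\operatorname{grad}r\rangle$, this implies the hypothesis of Corollary 3.1. As stated, that result therefore applies only to Euclidean space. Its proof uses just one vector $u\in\partial\varphi(o)$, and in that form it does have curved instances (see Remark 4.1).

## 4 Bounded vector fields in symmetric spaces

In this section, we compute $\Lambda(E)$ for symmetric spaces. We write a divided difference as an integral of kernels of rank one, a device familiar from the theory of operator means [14].

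**Theorem 4.1** *Let $E$ be a symmetric Hadamard manifold with minimum sectional curvature $-\kappa^2$, where $\kappa\ge0$. Then $\Lambda(E)=\kappa$.*

*Proof* By Lemma 2.1(iii), we may assume that $E$ is irreducible of noncompact type. Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition at $y$, with $\mathfrak p=T_yE$. Give $\mathfrak g$ the usual inner product that extends the metric and makes $\operatorname{ad}v$ symmetric for every $v\in\mathfrak p$ (see [15]). We have $R(w,v)v=-(\operatorname{ad}v)^2w$, and $\operatorname{ad}v$ interchanges $\mathfrak k$ and $\mathfrak p$. Hence

$$\|\operatorname{ad}v\|\le\kappa\|v\|.\tag{4.1}$$

Put $h(t)=t\coth t$ and $k(t)=t/\sinh t$. Let $x=\exp_yv$ and $u\in T_xE$, and let $\bar u\in\mathfrak p$ be the parallel transport of $u$ to $y$. Solving the Jacobi equation gives

$$H_{x,y}=h(\operatorname{ad}v)|_{\mathfrak p},\qquad \dot v:=d(\exp_y^{-1})(u)=k(\operatorname{ad}v)\bar u .$$

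Let $\Pi_\lambda$ be the orthogonal projection onto the eigenspace $\mathfrak g_\lambda$ of $\operatorname{ad}v$. Since $[\mathfrak g_\nu,\mathfrak g_\mu]\subseteq\mathfrak g_{\nu+\mu}$, we have

$$\Pi_\lambda(\operatorname{ad}\dot v)\Pi_\mu=k(\lambda-\mu)\,\Pi_\lambda(\operatorname{ad}\bar u)\Pi_\mu .$$

By the Daleckii–Krein formula [16, Theorem V.3.3], the derivative of $h(\operatorname{ad}v)$ is $\sum\frac{h(\lambda)-h(\mu)}{\lambda-\mu}\Pi_\lambda(\operatorname{ad}\dot v)\Pi_\mu$. Here and below, quotients are extended by continuity to $\lambda=\mu$. Thus

$$\langle\dot Hw,w\rangle=\sum_{\lambda,\mu}\frac{h(\lambda)-h(\mu)}{\sinh(\lambda-\mu)}\langle(\operatorname{ad}\bar u)\Pi_\mu w,\Pi_\lambda w\rangle.\tag{4.2}$$

Let $e_\lambda(\tau)=1/\cosh(\tau-\lambda)$. Then

$$\sinh(\lambda-\mu)\,e_\lambda e_\mu=\tanh(\tau-\mu)-\tanh(\tau-\lambda).\tag{4.3}$$

Integration gives $\frac12\int_{\mathbb R}e_\lambda e_\mu\,d\tau=k(\lambda-\mu)$. In particular,

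$$\frac12\int_{\mathbb R}\big(1-\tanh\tau\tanh(\tau-\lambda)\big)\,d\tau=\frac{\cosh\lambda}{2}\int_{\mathbb R}e_0e_\lambda\,d\tau=h(\lambda).$$

Subtracting the same identity for $\mu$ and using (4.3), we get

$$\frac{h(\lambda)-h(\mu)}{\sinh(\lambda-\mu)}=\frac12\int_{\mathbb R}e_\lambda e_\mu\tanh\tau\,d\tau .$$

Set $w_\tau=\sum_\lambda e_\lambda(\tau)\Pi_\lambda w$, so that $\frac12\int\|w_\tau\|^2d\tau=\|w\|^2$. By (4.1) and (4.2),

$$|\langle\dot Hw,w\rangle|=\frac12\Big|\int_{\mathbb R}\langle(\operatorname{ad}\bar u)w_\tau,w_\tau\rangle\tanh\tau\,d\tau\Big|\le\kappa\|u\|\|w\|^2 .$$

Hence $\Lambda(E)\le\kappa$.

For the reverse inequality, choose orthonormal $v,w$ spanning a plane of curvature $-\kappa^2$. Then $(\operatorname{ad}v)^2w=\kappa^2w$, so $\langle H_{\exp_y(tv),y}w,w\rangle=h(\kappa t)$. The derivative of this function tends to $\kappa$ as $t\to\infty$. □

**Corollary 4.1** *In the setting of Theorem 4.1, the function $\frac a2d^2(o,\cdot)$ is compatible with every continuous $\sigma$ satisfying $\|\sigma\|\le1$ if and only if $a\ge\kappa$.*

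*Proof* Sufficiency follows from Lemma 2.1(ii). For necessity, every unit vector $u$ is a value of such a field. Taking Hessians at $o$ gives $a\ge-\operatorname{Hess}\ell_u(w,w)$ for every unit $w\in T_oE$. Now use the last paragraph of the preceding proof with $y=o$. □

**Remark 4.1** The constant does not depend on the distance, the dimension, or the rank. For positive definite matrices of any size $n\ge2$, with the metric $\operatorname{tr}(X^{-1}UX^{-1}V)$, it is $1/\sqrt2$. In every symmetric Hadamard manifold, the pair $\sigma=\tanh(r)\operatorname{grad}r$, $\varphi=\frac\kappa2r^2$ satisfies (1.1), and it satisfies the inequality in Remark 3.2 with $u=0$.

## 5 Bounded vector fields in cocompact manifolds

In this section, we relate compatibility to property (P). The first lemma is used to prove that (P) is necessary, and the next three to prove that it is sufficient.

**Lemma 5.1** *If $E$ does not have property* (P)*, then there are a geodesic $\gamma$ and a unit parallel Jacobi field $W$ perpendicular to $\gamma$ such that $\ell_{W(0)}\le0$ on $P(\gamma)$.*

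*Proof* Let (P) fail along $\gamma_0$, and put $C=P(\gamma_0)$. For $q\in C$, let $\gamma_q$ be the parallel of $\gamma_0$ with $\gamma_q(0)=q$. Then $P(\gamma_q)=C$. It suffices to find $q$ and $0\ne w\in V(\gamma_q)$ with $\ell_w\le0$ on $C$, because $\ell_w\le0$ on $\gamma_q$ forces $w\perp\gamma_q'(0)$.

Case I. The manifold $C$ has nonempty boundary. Take $q_0,q$ as in Lemma 2.4 and put $w=-\exp_q^{-1}q_0$. Then $\ell_w\le0$ on $C$, and $w\in V(\gamma_q)$ by Lemma 2.5.

Case II. The boundary is empty. Then $C=N\times\mathbb R$ is a complete totally geodesic submanifold. Let $q=\gamma_0(0)$, so that $T_qC\subseteq V(\gamma_0)$. Each nonzero vector of $T_qC$ perpendicular to $\gamma_0$ is tangent to a flat plane containing $\gamma_0$. Hence $T_qC\ne V(\gamma_0)$. Any nonzero $w\in V(\gamma_0)$ orthogonal to $T_qC$ satisfies $\ell_w=0$ on $C$. □

**Lemma 5.2** *Suppose that $E$ is cocompact, has property* (P)*, and contains no curved product. Let $\mathcal F=\{P(\gamma):\dim V(\gamma)\ge2\}$. Then:*

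(i) *each $F\in\mathcal F$ is a flat, and every geodesic $\gamma$ in $F$ satisfies $P(\gamma)=F$ and $V(\gamma)=T_{\gamma(0)}F$;*

(ii) *every compact set meets only finitely many members of $\mathcal F$.*

*Proof* (i) By (P) and Lemma 2.5, $P(\gamma)=\exp_{\gamma(0)}V(\gamma)$ for every geodesic $\gamma$. This convex submanifold is complete and totally geodesic, and has the form $N\times\mathbb R$. So every $F\in\mathcal F$ is a flat. If $F=P(\gamma_0)$ and $\gamma$ lies in $F$, then $F\subseteq P(\gamma)$. Hence $P(\gamma)$ is a flat containing $\gamma_0$, which gives $P(\gamma)\subseteq P(\gamma_0)=F$.

(ii) Let $\mathcal A$ be the set of $G\in\mathcal F$ such that some sequence in $\mathcal F\setminus\{G\}$ converges, on compact sets, to a flat contained in $G$. Every flat lies in a member of $\mathcal F$, namely the parallel set of any of its geodesics. Thus $\mathcal A\neq\emptyset$ if (ii) fails. Choose $G\in\mathcal A$ of maximal dimension, a corresponding sequence $F_n$, and points $p_n\in F_n$ converging to a point of $G$.

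The function $d(\cdot,G)$ is unbounded on $F_n$. Otherwise a geodesic of $F_n$ would be parallel to one of $G$, and (i) would give $F_n=G$. For large $n$, let $q_n$ be a point nearest to $p_n$ among the points of $F_n$ at distance $1$ from $G$. Then $d(p_n,q_n)\to\infty$. Moreover, $d(\cdot,G)\le1$ on the ball $B_n\subseteq F_n$ with center $p_n$ and radius $d(p_n,q_n)$.

Choose isometries $g_n$ that bring $q_n$ into a fixed compact set. Along a subsequence, $g_nq_n\to q$, $g_nF_n\to F'$ and $g_nG\to G'$, where $F'$ and $G'$ are flats and $d(q,G')=1$. The balls $g_nB_n$ converge to a half-space of $F'$ with $q$ on its boundary. Since $\dim F'\ge2$, this boundary contains a geodesic $\gamma$ through $q$. It stays within distance $1$ of $G'$, so it is parallel to a geodesic of $G'$.

Consequently $G''=P(\gamma)$ belongs to $\mathcal F$ and contains both $G'$ and $q$. Thus $\dim G''>\dim G$. But the sequence $g_nG$ shows that $G''\in\mathcal A$, a contradiction. □

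**Lemma 5.3** *Under the assumptions of Lemma 5.2, there are $\varepsilon,\beta,C>0$ and an integer $L\ge1$ such that every geodesic $c$ has the following properties, where $F^\varepsilon$ is the open $\varepsilon$-neighborhood of $F$:*

(i) *$c([0,1])\subseteq F^\varepsilon$ for at most one $F\in\mathcal F$;*

(ii) *if $j\ge0$ and $c([-j,1+j])\subseteq F^\varepsilon$ for some $F\in\mathcal F$, then all Jacobi fields $A,J$ along $c$ satisfy*

$$\max_{[0,1]}|Q(A,J)|\le Ce^{-\beta j}\Big(\max_{[-j,1+j]}\|A\|\Big)^2\max_{[-j,1+j]}\|J\|,\tag{5.1}$$

*and for $j=0$ this inequality holds with no assumption on $c$;*

(iii) *either $c([-1,1])\subseteq F^\varepsilon$ for some $F\in\mathcal F$, or every Jacobi field $Y$ perpendicular to $c$ satisfies $\|Y(0)\|\le\frac12\max\|Y(\pm L)\|$.*

*Proof* The family $\mathcal F$ is locally finite and invariant under isometries. Hence the pairs $(F,p)$ with $p\in F\in\mathcal F$ form a compact set modulo isometries. This makes all constants below uniform.

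(i) Suppose that this fails for arbitrarily small $\varepsilon$. Applying isometries and passing to a limit, we find a segment contained in two different members of $\mathcal F$. This contradicts Lemma 5.2(i).

(ii) There is $L_0\ge2$ such that every Jacobi field $Z$ normal to a flat $F\in\mathcal F$, along a geodesic of $F$, satisfies

$$\|Z(0)\|\le\tfrac18\max\|Z(\pm L_0)\|.\tag{5.2}$$

Otherwise, by convexity, there are such fields $Z_n$ with $\|Z_n(0)\|=1$ and $\|Z_n\|\le8$ on $[-n,n]$. A limit is a nonzero parallel Jacobi field normal to a member of $\mathcal F$, contrary to Lemma 5.2(i).

Fix $F$. Let $\pi$ be the nearest point projection onto $F$, which is smooth, and let $\delta(t)=d(c(t),F)$. For $X\in T_pE$, let $X^\perp$ be the component normal to $F$ of the parallel transport of $X$ to $\pi(p)$. By homogeneity, we may assume that $\|A\|,\|J\|\le1$ on $[-j,1+j]$.

Let $[t-L_0,t+L_0]\subseteq[-j,1+j]$, and put $\bar\delta=\max\delta(t\pm L_0)$, which we may assume is at most $1$. The smooth midpoint mapping $m:E\times E\to E$ satisfies

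$$c(t)=m\big(c(t-L_0),c(t+L_0)\big),\qquad A(t)=dm\big(A(t-L_0),A(t+L_0)\big).$$

It maps $F\times F$ into $F$. At points of $F\times F$, its differential preserves the splitting into tangent and normal parts, since the Jacobi equation splits along $F$. The distance between the points $\pi c(t\pm L_0)$ differs from $2L_0$ by at most $2\bar\delta$. Taylor expansion about these points, together with (5.2), therefore gives a constant $C_1\ge1$ with

$$\delta(t)\le\tfrac18\bar\delta+C_1\bar\delta^2,\qquad\|A(t)^\perp\|\le\tfrac18\max\|A(t\pm L_0)^\perp\|+C_1\bar\delta .$$

Fix $\varepsilon\le1/(8C_1)$ small enough for (i), and put $\nu=\max\{\|A^\perp\|,4C_1\delta\}$. Then $\nu\le1$ on $[-j,1+j]$, and $\nu(t)\le\frac12\max\nu(t\pm L_0)$. By iteration,

$$\nu(0),\ \nu(1)\le2^{-\lfloor j/L_0\rfloor}.\tag{5.3}$$

On $[0,1]$, the quantity $Q(A,J)$ is a smooth function of $t$ and of the values of $c,A,J$ at $0$ and $1$. These data lie in a compact set modulo isometries, which proves the assertion for $j=0$. Now move $c(0),c(1)$ to their projections on $F$, transport the four vectors with them, and discard the normal parts of $A(0),A(1)$. This changes the data by $O(\nu(0)+\nu(1))$. For the new data, $Q$ vanishes by Lemma 2.6. Hence (5.1) follows from (5.3).

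(iii) Suppose that no $L$ works for this $\varepsilon$. Then there are geodesics $c_n$ violating the first alternative, with perpendicular Jacobi fields $Y_n$ such that $\|Y_n(0)\|=1$ and $\|Y_n\|\le2$ on $[-n,n]$. After applying isometries, a subsequence converges to a geodesic with a nonzero perpendicular parallel Jacobi field. That geodesic lies in some $F\in\mathcal F$. So $c_n([-1,1])\subseteq F^\varepsilon$ for large $n$ in the subsequence, a contradiction. □

**Lemma 5.4** *Under the assumptions of Lemma 5.2, $\Lambda(E)<\infty$.*

*Proof* We use the notation of Lemma 2.6 with $\|u\|=\|w\|=1$. By cocompactness, $\dot H$ is bounded for $D\le1$, and the curvature has a lower bound $-\kappa^2$. Assume that $D>1$.

Let $e(s)\in T_yE$ be the unit vector pointing to $x(s)$. Differentiating $H_{x(s),y}e(s)=e(s)$ gives $\dot He=(I-H_{x,y})\dot e$. Since $\|\dot e\|\le1/D$ and $\|I-H_{x,y}\|\le\kappa D$, we get $\|\dot He\|\le\kappa$. As $\dot H$ is symmetric, it remains to treat $w\perp e$. By (2.3), it suffices to prove that

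$$\int_0^D|Q(A,J)|\,dt=O(1/D),\tag{5.4}$$

where all implied constants depend only on $E$.

The field $A$ is perpendicular to $c$. The function $a=\|A\|$ is convex and nonincreasing on $[0,D]$, and convexity gives

$$a(t)\le1-t/D,\qquad\|J(t)\|\le t/D.\tag{5.5}$$

Call an integer $\tau\in[0,D]$ *marked* if $\tau\le L$, or $\tau\ge D-L$, or the second alternative of Lemma 5.3(iii) holds for $c(\tau+\cdot)$. List the marked integers as $0=\tau_0<\dots<\tau_M=\lfloor D\rfloor$.

If $\tau_i\in(L,D-L)$, then $i>L$ and $\tau_{i-L}\le\tau_i-L$, so

$$a(\tau_i)\le\tfrac12a(\tau_i-L)\le\tfrac12a(\tau_{i-L}).\tag{5.6}$$

There are at most $2L+2$ other marked integers. Summing (5.6), we obtain

$$\sum_ia(\tau_i)\le4L+4.\tag{5.7}$$

For $0\le t\le\tau$ with $\tau>0$, convexity gives $a(t)\le a(\tau)+(\tau-t)/\tau$. Taking $t=\tau-L$ and using (5.6), we get $a(\tau)\le L/\tau$ for marked $\tau\in(L,D-L)$. By (5.5), the same bound holds for the other positive marked integers. It follows that, for every marked $\tau$ and every $t\in[0,D]$,

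$$a(t)\le\frac{2(L+|t-\tau|)}{1+\tau},\qquad\|J(t)\|\le\frac{\tau+|t-\tau|}{D}.\tag{5.8}$$

Let $k$ be an integer with $\tau_i\le k<\tau_{i+1}$. Put

$$j=\min\{k-\tau_i,\ \tau_{i+1}-k-1\},\qquad I_k=[k-j,\ k+1+j].$$

The interval $I_k$ lies in $[\tau_i,\tau_{i+1}]$, has length $2j+1$, and has a marked endpoint. Hence, by monotonicity and (5.8),

$$\max_{I_k}a\le a(\tau_i),\qquad\max_{I_k}a\cdot\max_{I_k}\|J\|=O\big((1+j)^2/D\big).$$

Suppose that $j>0$. Each integer $n$ strictly between $\tau_i$ and $\tau_{i+1}$ satisfies $c([n-1,n+1])\subseteq F_n^\varepsilon$ for some $F_n\in\mathcal F$. By Lemma 5.3(i), all these flats coincide. So (5.1) applies on $I_k$. It also applies when $j=0$. In both cases,

$$\int_k^{k+1}|Q(A,J)|\,dt=O\Big(\frac{a(\tau_i)(1+j)^2e^{-\beta j}}{D}\Big).$$

For fixed $i$, each value of $j$ occurs at most twice. Summing over $k$ and using (5.7), we find that the integral over $[0,\lfloor D\rfloor]$ is $O(1/D)$. The remaining interval lies in $[D-1,D]$, where $Q=O(D^{-2})$ by (5.5) and the case $j=0$ of (5.1). This proves (5.4). □

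We can now prove the main results.

**Theorem 5.1** *Let $E$ be cocompact. Consider the following statements:*

(i) *$\Lambda(E)<\infty$;*

(ii) *every bounded continuous vector field is compatible with some differentiable function;*

(iii) *$E$ has property* (P).

*Then* (i) ⇒ (ii) ⇒ (iii). *All three are equivalent if each de Rham factor of $E$ is symmetric or contains no curved product. In particular, they are equivalent if $\dim E\le3$.*

*Proof* (i) ⇒ (ii). This is Lemma 2.1(ii).

(ii) ⇒ (iii). Suppose that (P) fails, and take $\gamma,W$ from Lemma 5.1. Put

$$u_n=W(-n),\qquad\eta_n(s)=\exp_{\gamma(n)}(sW(n)).$$

By Lemma 2.5, $\ell_{u_n}\le0$ on $P(\gamma)$, and $\ell_{u_n}\circ\eta_n$ has value $0$ and derivative $1$ at $s=0$.

Fix $s>0$, and let $p_n$ be the midpoint of $\gamma(-n)$ and $\eta_n(s)$. The segment joining these points stays within distance $s$ of $\gamma$, and $d(p_n,\gamma(0))\le s$. Every limit of these segments is thus a parallel of $\gamma$, so $d(p_n,P(\gamma))\to0$. Since $\ell_{u_n}$ is $1$-Lipschitz and affine along the segment,

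$$\limsup_{n\to\infty}\ell_{u_n}(\eta_n(s))=2\limsup_{n\to\infty}\ell_{u_n}(p_n)\le0.\tag{5.9}$$

Choose isometries $g_n$ that bring $\gamma(n)$ into a fixed compact set. The points $x_n=g_n\gamma(-n)$ tend to infinity. Pass to a subsequence along which they are distinct and $g_n\eta_n$ converges to a geodesic $\eta$. Using bump functions, choose a smooth field $\sigma$ with $\|\sigma\|\le1$ and $\sigma(x_n)=dg_n(u_n)$.

Let $\varphi$ be compatible with $\sigma$, and put $\psi_n=\varphi\circ g_n\circ\eta_n$. Both $\psi_n$ and $\ell_{u_n}\circ\eta_n+\psi_n$ are convex. Writing $\psi_n'(0+)$ for the right derivative, we have, for $s>0$,

$$\ell_{u_n}(\eta_n(s))+\psi_n(s)-\psi_n(0)\ge s+s\psi_n'(0+)\ge s+\psi_n(0)-\psi_n(-s).$$

By (5.9) and the continuity of $\varphi$,

$$\varphi(\eta(s))-2\varphi(\eta(0))+\varphi(\eta(-s))\ge s,\qquad\forall s>0.$$

So $\varphi$ is not differentiable at $\eta(0)$, and (ii) fails.

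(iii) ⇒ (i), under the additional assumption. A subgroup of finite index in the isometry group preserves each de Rham factor, so the factors are cocompact. They inherit (P), since a flat plane tangent to a complete totally geodesic submanifold at one point lies in it. Theorem 4.1 or Lemma 5.4 now applies to each factor, and Lemma 2.1(iii) gives (i).

Finally, a curved product has dimension at least three. An irreducible manifold of dimension at most three therefore contains none. □

In the absence of flat planes, no regularity of $\varphi$ is needed.

**Theorem 5.2** *Let $E$ be cocompact and contain no flat plane. The following statements are equivalent:*

(i) *$\Lambda(E)<\infty$;*

(ii) *every bounded continuous vector field is compatible with some function $\varphi:E\to\mathbb R$;*

(iii) *no geodesic has a nonzero perpendicular parallel Jacobi field.*

*Proof* There is no curved product in $E$, and (iii) is equivalent to (P). By Theorem 5.1, only (ii) ⇒ (iii) remains. Suppose that (iii) fails.

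Let $\omega\ge0$ be the supremum of the distances between parallel geodesics. By cocompactness, arbitrarily wide flat strips would give a flat plane in the limit. Thus $\omega$ is finite, and cocompactness also shows that it is attained.

If $\omega>0$, let $\gamma_0,\gamma$ bound a flat strip of width $\omega$, and let $W$ be the unit field on the strip pointing perpendicularly from $\gamma_0$ to $\gamma$. If $\omega=0$, let $\gamma_0=\gamma$ be a geodesic with a unit perpendicular parallel Jacobi field $W$. Let $u_n$ be the value of $W$ at $\gamma_0(-n)$, and put $\eta(s)=\exp_{\gamma(0)}(sW)$. By Euclidean geometry in the first case and Lemma 2.5 in the second,

$$\ell_{u_n}(\eta(0))=\omega,\qquad(\ell_{u_n}\circ\eta)'(0)=1.$$

Choose a smooth field $\sigma$ with $\|\sigma\|\le1$ and $\sigma(\gamma_0(-n))=u_n$. Suppose that $\varphi$ is compatible with it. Then $\psi=\varphi\circ\eta$ is convex, and for $s>0$,

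$$\ell_{u_n}(\eta(s))\ge\omega+s-\big[\psi(s)-\psi(0)-s\psi'(0+)\big].$$

The bracket is $o(s)$ and does not depend on $n$. So we can fix $s>0$ such that $\ell_{u_n}(\eta(s))\ge\omega+s/2$ for all $n$.

Let $c_n:[0,D_n]\to E$ be the geodesic from $\eta(s)$ to $\gamma_0(-n)$. The function $\ell_{u_n}$ is $1$-Lipschitz, vanishes on $\gamma_0$, and is affine along $c_n$. Together with the convexity of $d(\cdot,\gamma_0)$, this gives

$$(1-t/D_n)(\omega+s/2)\le d(c_n(t),\gamma_0)\le\omega+s.$$

A limit ray $c$ therefore satisfies $\omega+s/2\le d(c(t),\gamma_0)\le\omega+s$ for all $t\ge0$. Choose isometries $g_k$ that bring $c(k)$ into a compact set. Along a subsequence, $g_kc(k+\cdot)$ and $g_k\gamma_0$ converge to parallel geodesics at distance at least $\omega+s/2$. This contradicts the definition of $\omega$. Hence no function is compatible with $\sigma$. □

**Corollary 5.1** *Let $M$ be a closed manifold of nonpositive curvature and dimension at least two, with Gromov hyperbolic fundamental group. Every bounded continuous vector field on its universal cover is compatible with some function if and only if the geodesic flow of $M$ is Anosov. In that case, a multiple of $d^2(o,\cdot)$ suffices.*

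*Proof* The universal cover is Gromov hyperbolic, so it contains no flat plane. By Eberlein's theorem [9], the geodesic flow of a closed nonpositively curved manifold is Anosov exactly when Theorem 5.2(iii) holds. Apply Theorem 5.2 and Lemma 2.1(ii). □

**Remark 5.1** Three known constructions show that curvature bounds alone do not decide the question.

(a) For a closed nonpositively curved surface of genus at least two, the conditions of Theorem 5.2 fail exactly when the curvature vanishes along an entire geodesic. A collar with metric $dt^2+(1+t^4)^2d\theta^2$ is enough, even if the curvature is negative off the circle $t=0$. The conditions hold for every negatively curved metric on the same surface.

(b) Let $\Sigma$ be a nonpositively curved torus with one hole and a flat cylindrical collar. Gromov [17] glued two copies of $\Sigma\times S^1$, interchanging the two circles on the boundary. A lifted fiber $\gamma$ has $\dim V(\gamma)=3$. Property (P) would give $P(\gamma)=E$, so the fiber direction of one piece would extend to a parallel vector field on $E$. In an adjacent piece this field would be tangent to $\Sigma$, which is impossible because $\Sigma$ is not flat. Thus all three statements of Theorem 5.1 fail.

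(c) Following a construction attributed to Heintze, truncate the cusps of a noncompact finite-volume hyperbolic manifold of dimension at least three and take its double. Give each neck the metric $dt^2+f(t)^2g_{\mathrm{flat}}$, where $f>0$ is even, $f''>0$, and $f$ is a multiple of $e^{|t|}$ near the ends. The curvature vanishes exactly on the planes tangent to the hypersurfaces $t=0$. The universal cover therefore has property (P) and contains no curved product. So $\Lambda(E)<\infty$, although $E$ is not symmetric and the flow is not Anosov.

## 6 Conclusions

Hypothesis (1.1) forces $E$ to be Euclidean when $\sigma$ is continuous and coercive. In symmetric Hadamard manifolds it can be met for every bounded field, with the sharp constant of Corollary 4.1. In the cocompact manifolds covered by Theorems 5.1 and 5.2, it can be met for every bounded continuous field exactly when property (P) holds, with $\varphi$ required to be differentiable if flat planes are present. These results concern the hypothesis itself; its failure does not imply that MVIP has no solution.

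Two points are not settled here. We have not proved that (P) implies $\Lambda(E)<\infty$ when an irreducible nonsymmetric factor contains a curved product, which requires dimension at least four. We also do not know whether differentiability can be dropped from Theorem 5.1(ii) when $E$ contains a flat plane.
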